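\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\bias}{\mathtt{bias}}
\newcommand{\variance}{\mathtt{variance}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Anytime Schedules with Weight Averaging:\\ A Short Proof of the Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

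\begin{abstract}
A learning rate schedule is anytime if it can be run without knowing when training will stop. \citet{meterez2026} support such schedules with a bound on the excess risk of tail-averaged SGD with step sizes $\eta/t^\gamma$ in infinite dimensional Gaussian linear regression. We give a short, self-contained proof of this bound. It has two ingredients: a convex combination, which keeps the gradient noise bounded, and a geometric series, which limits the weight of each noise term in the average. Neither depends on the shape of the decay. The resulting bound is slightly stronger than the original. One of its terms disappears, and the power law rate has no logarithmic factor when $\gamma<1/2$. We also determine how long the burn-in must be for the spectral cutoff printed in the original statement to be valid.
\end{abstract}

\section{Introduction}

Schedules such as cosine decay \citep{loshchilov2017} are set in terms of the length of the run, so they are awkward to use when that length is unknown. \citet{meterez2026} study an alternative: let the step size decay as $\eta/t^\gamma$ and report an average of recent iterates. Their main theorem bounds the excess risk of this method in linear regression in terms of the whole covariance spectrum. For a range of power law spectra it gives the minimax exponent.

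Their proof follows the covariance of the iterates. It expands the risk of the average over pairs of times and then unrolls the covariance at the earlier time. This leaves, in each eigendirection, a triple sum of exponentials in differences such as $j^{1-\gamma}-i^{1-\gamma}$, and much of the proof is spent estimating that sum.

We ask instead how much the noise of a single step can move the average. Along an eigendirection with eigenvalue $\lambda$, its effect shrinks at every later step by a factor of $1-\eta_T\lambda$ or better, where $\eta_T$ is the last and smallest step size. Its weight in an average of $N$ iterates is therefore at most
\[
\min\Big\{1,\ \frac{1}{N\eta_T\lambda}\Big\}.
\]
The first entry gives the variance term for small eigenvalues, and the second gives the variance term for large ones.

\paragraph{Contributions.}
We prove Theorem~1 of \citet{meterez2026} in about a page, with the same step size range and for all $\gamma\in(0,1/2]$ (Theorem~\ref{thm:main}). The only outside fact we use is the formula for the variance of a product of two Gaussians. Table~\ref{tab:compare} lists what the argument replaces. The power law rate follows with fewer logarithms (Corollary~\ref{cor:power}). The original statement and the original proof use slightly different spectral cutoffs. We cover the cutoff of the proof for every $s=\Theta(N)$, where $s$ is the length of the burn-in. We cover the cutoff of the statement for every ratio $s/N$ at which that statement is true, which includes all $s\ge N/2$ (see Proposition~\ref{prop:sharp}).

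\section{Related Work}

\paragraph{Finite dimensional SGD analysis.}
Writing the averaged error as a weighted sum of martingale differences goes back to \citet{polyak1992}. The induction in our Lemma~\ref{lem:noise} is a coordinatewise version of one that bounds the noise-driven part of the iterate covariance by a multiple of the identity; see \citet{jain2017}, \citet[Lemma~5]{ge2019} and \citet[Lemma~C.1]{wu2022}. We put the initial error into the induction hypothesis, so that the whole process is handled at once. The uniform risk bound that results is the same as Lemma~2 of \citet{meterez2026}, and we prove it afresh.

\paragraph{Nonparametric least squares.}
Martingale decompositions, combined with a priori bounds on the iterates, are standard in online kernel regression \citep{ying2008,tarres2014}. \citet{dieuleveut2016} obtain optimal rates for uniformly averaged SGD, including with horizon-free polynomial steps, under a summability form of the source condition. We therefore do not claim the rate in Corollary~\ref{cor:power} as new. For a constant step size, \citet{zou2021} give bounds in terms of the full spectrum, and \citet{meterez2025} rederive them from the diagonal of the iterate covariance.

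\paragraph{Closest arguments.}
\citet[Appendix~A.3]{wan2026} analyze tail-averaged SGD with a constant step size by the same overall plan as ours. They first prove stability, using a convolution inequality and the orthogonality of martingale differences, and then bound the average in each eigendirection. The constant step version of our weights $c_t$ also appears in the sharp bounds of \citet{zhao2026}. These two analyses do not treat decaying steps, and the only earlier proof of Theorem~\ref{thm:main} that we know is the original one. Our observation is that decay needs no finer analysis. Inside the averaging window one can replace every contraction factor by the weakest one and still obtain the full theorem.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.30\textwidth}}
\toprule
Step & \citet{meterez2026} & This paper\\
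\midrule
Bounded noise & Unrolled covariance recursion, telescoping kernel estimate, strong induction & One-step induction by a convex combination\\
Risk of the average & Two-time covariances, giving a triple sum & Orthogonal expansion\\
Effect of averaging & Mean value lemma and three estimates of exponential sums & One geometric series, for any nonincreasing schedule\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}
\label{tab:compare}
\end{table}

\section{Theoretical Analysis}
\label{sec:theory}

\paragraph{Setup and notation.}
Let $\bH$ be a covariance operator with finite trace and with finitely or countably many eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Coordinates always refer to its eigenbasis. We write
\[
\|\w\|_\bH^2=\sum_i\lambda_iw_i^2,\qquad
\|\w\|_{\bL_{1:k}}^2=\sum_{i\le k}\lambda_iw_i^2,\qquad
\|\w\|_{\bL_{k:\infty}}^2=\sum_{i>k}\lambda_iw_i^2 .
\]
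The samples $(\x_t,y_t)$ are i.i.d., with $\x_t\sim\mathcal N(0,\bH)$ and $y_t=\x_t^\top\w^\star+\epsilon_t$ for independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$. The risk is
\[
\risk(\w)=\tfrac12\E(\x^\top\w-y)^2=\tfrac12\sigma^2+\tfrac12\|\w-\w^\star\|_\bH^2 .
\]
Starting from $\w_0=0$, SGD and its tail average are given by
\[
\w_t=\w_{t-1}+\eta_t(y_t-\x_t^\top\w_{t-1})\x_t,\qquad
\bw_{s:s+N}=\frac1N\sum_{j=s}^{s+N-1}\w_j,
\]
where $s\ge1$ and $N\ge2$. Unless we say otherwise, $\lesssim$ hides a factor that depends only on the constants in the hypotheses $s=\Theta(N)$ and $\|\w^\star\|_\bH^2\lesssim\sigma^2$, and $\eqsim$ means that $\lesssim$ holds in both directions. Logarithms and dependence on $\gamma$ are made explicit through
\[
L:=\min\Big\{\frac1{1-2\gamma},\ \log N\Big\},
\]
which is bounded for each fixed $\gamma<1/2$ and equals $\log N$ at $\gamma=1/2$. Complete proofs are in Appendix~\ref{app:proofs}.

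\subsection{Main results}

\begin{theorem}
\label{thm:main}
Let $\eta_t=\eta/t^\gamma$ with $\gamma\in(0,1/2]$ and $0<\eta\le1/(2\Tr\bH)$. Suppose that $\|\w^\star\|_\bH^2\lesssim\sigma^2$ and $s=\Theta(N)$. Let $k^\star\ge0$ be any integer such that
\begin{equation}
\label{eq:cutoff}
\lambda_k\ge\frac{(1-\gamma)\log N}{2\eta s^{1-\gamma}}\qquad\text{for all }k\le k^\star .
\end{equation}
Then
\[
\E\risk(\bw_{s:s+N})-\frac{\sigma^2}{2}\lesssim
\frac1N\|\w^\star\|_{\bL_{1:k^\star}}^2+\|\w^\star\|_{\bL_{k^\star:\infty}}^2
+\frac{k^\star\sigma^2}{N}
+L\sigma^2\sum_{k>k^\star}\eta^2\lambda_k^2N^{1-2\gamma}.
\]
\end{theorem}

The bound of \citet[Theorem~1]{meterez2026} is
\begin{equation}
\label{eq:original}
\frac1N\|\w^\star\|_{\bL_{1:k^\star}}^2+\|\w^\star\|_{\bL_{k^\star:\infty}}^2
+\frac{k^\star\sigma^2}{N}
+\sigma^2\sum_{k>k^\star}\big(\eta^2\lambda_k^2N^{1-2\gamma}+\eta\lambda_kN^{-\gamma}\big),
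\end{equation}
up to a factor that includes $L$. They absorb $\log N$ explicitly at $\gamma=1/2$, and for $\gamma<1/2$ they absorb $1/(1-2\gamma)$ when summing $t^{-2\gamma}$. Their appendix specifies the condition $\eta\lesssim1/\Tr\bH$ as $\eta\le1/(2\Tr\bH)$. Theorem~\ref{thm:main} thus gives their bound without the term $\eta\lambda_kN^{-\gamma}$. We compare the cutoffs after treating power law spectra.

\begin{corollary}
\label{cor:power}
In the setting of Theorem~\ref{thm:main}, let $\lambda_k\eqsim k^{-a}$ and $\lambda_k(w_k^\star)^2\lesssim k^{-b}$ with $1<a<b\le2a$, and take $\gamma=1-a/b$. Then, with constants that may depend on the problem and on $\eta$ but not on $N$,
\[
\E\risk(\bw_{s:s+N})-\frac{\sigma^2}{2}\lesssim
\begin{cases}
N^{-(1-1/b)}, & b<2a,\\
N^{-(1-1/b)}\log N, & b=2a.
\end{cases}
\]
\end{corollary}

\paragraph{The cutoff and the factor $L$.}
The proof and the statement in \citet{meterez2026} use, respectively,
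\[
k_s=\max\Big\{k:\lambda_k\ge\frac{\log N}{\eta s^{1-\gamma}}\Big\}
\qquad\text{and}\qquad
k_N=\max\Big\{k:\lambda_k\ge\frac{\log N}{\eta N^{1-\gamma}}\Big\},
\]
where we set $\max\emptyset=0$. The choice $k^\star=k_s$ always satisfies \eqref{eq:cutoff}. The choice $k^\star=k_N$ satisfies it whenever $2(s/N)^{1-\gamma}\ge1-\gamma$, and in particular whenever $s\ge N/2$. The next result shows that no proof can avoid this condition or the factor $L$. It is not used in proving Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:sharp}
Fix $\eta,\sigma>0$ and $\gamma\in(0,1/2]$. In each case below and for all large $N$, there is a two dimensional problem with $\eta\le1/(2\Tr\bH)$ and $\|\w^\star\|_\bH^2\le\sigma^2$ for which \eqref{eq:original} with $k^\star=k_N$ is at most $4\sigma^2/N$, while the excess risk is as follows.
\begin{enumerate}
\item[(i)] If $s=\lceil\rho N\rceil$ with $0<2\rho^{1-\gamma}<1-\gamma$, it is at least $\sigma^2N^{-\theta-o(1)}$ for some $\theta=\theta(\rho,\gamma)<1$.
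\item[(ii)] If $s=N$, it is at least an absolute constant times $L\sigma^2/N$.
\end{enumerate}
\end{proposition}

\section{Discussion and Limitations}

\subsection{Limitations}
Like the original theorem, ours concerns Gaussian data and batch size one, and it has no direct bearing on the language model experiments of \citet{meterez2026}. We bound the gradient noise by a multiple of the initial risk. The assumption $\|\w^\star\|_\bH^2\lesssim\sigma^2$ can thus be dropped if $\sigma^2$ is replaced by $\sigma^2+\|\w^\star\|_\bH^2$ on the right side, but this can be loose for nearly noiseless problems. A logarithm remains in Corollary~\ref{cor:power} at $b=2a$.

\subsection{Conclusion}
The risk bound for anytime polynomial schedules follows from a uniform bound on the gradient noise and a geometric series. Together they give inequality \eqref{eq:master} below, which holds for every nonincreasing schedule with $\eta_1\le1/(2\Tr\bH)$ and every averaging window. Applying it to $\eta/t^\gamma$ comes down to evaluating $\sum_t\eta_t$ and $\sum_t\eta_t^2$.

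\appendix

\section{Proofs of Section~\ref{sec:theory}}
\label{app:proofs}

\paragraph{Setup.}
Let $z_{t,k}$ be the $k$th coordinate of $\w_t-\w^\star$, and put
\[
r_t:=2\,\E\risk(\w_t)=\sigma^2+\sum_k\lambda_k\E z_{t,k}^2,
\qquad\text{so that}\qquad r_0=\sigma^2+\|\w^\star\|_\bH^2 .
\]
Given the first $t-1$ samples, the feature $X=x_{t,k}$ and the residual $Y=y_t-\x_t^\top\w_{t-1}$ are centered and jointly Gaussian. Their variances are $\lambda_k$ and $2\risk(\w_{t-1})$, and their covariance is $-\lambda_kz_{t-1,k}$. Hence $\xi_{t,k}:=XY+\lambda_kz_{t-1,k}$ is a martingale difference in $t$. The SGD update, and the identity $\Var(XY)=\Var(X)\Var(Y)+\Cov(X,Y)^2$ for centered jointly Gaussian variables, give
\begin{equation}
\label{eq:step}
z_{t,k}=(1-\eta_t\lambda_k)z_{t-1,k}+\eta_t\xi_{t,k},
\qquad
\E\xi_{t,k}^2=\lambda_kr_{t-1}+\lambda_k^2\,\E z_{t-1,k}^2 .
\end{equation}

\paragraph{Helper lemma.}
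We first show that the noise stays bounded.

\begin{lemma}
\label{lem:noise}
If $0<\eta_t\le1/(2\Tr\bH)$ for all $t$, then $\E\xi_{t,k}^2\le4r_0\lambda_k$ for all $t$ and $k$.
\end{lemma}

\begin{proof}
We show by induction on $t$ that $\E z_{t,k}^2\le B_k:=(w_k^\star)^2+r_0/\Tr\bH$ for all $k$. This is clear at $t=0$. If it holds at $t-1$, then $r_{t-1}\le\sigma^2+\sum_k\lambda_kB_k=2r_0$, and so $\eta_tr_{t-1}\le B_k$. Since $u:=\eta_t\lambda_k\le1/2$, equation \eqref{eq:step} gives
\[
\E z_{t,k}^2=\big((1-u)^2+u^2\big)\E z_{t-1,k}^2+u\,\eta_tr_{t-1}\le(1-u)B_k+uB_k=B_k .
\]
This closes the induction. By \eqref{eq:step} again, $\E\xi_{t,k}^2\le2\lambda_kr_{t-1}\le4r_0\lambda_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $k$ and drop it from $z$ and $\xi$. Let $T=s+N-1$ and $P_{t,j}=\prod_{t<i\le j}(1-\eta_i\lambda_k)\in(0,1]$, with $P_{t,j}=1$ when $t\ge j$. Unrolling \eqref{eq:step} and averaging, we get
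\[
\bar z:=\frac1N\sum_{j=s}^Tz_j=c_0z_0+\sum_{t=1}^Tc_t\eta_t\xi_t,
\qquad
c_t:=\frac1N\sum_{j=\max\{s,t\}}^{T}P_{t,j}.
\]
The sum defining $c_t$ has at most $N$ terms. The first is $P_{t,s}$, and each later term is at most $1-\eta_T\lambda_k$ times the one before. Therefore
\begin{equation}
\label{eq:weights}
0\le c_t\le P_{t,s}\min\Big\{1,\ \frac1{N\eta_T\lambda_k}\Big\}.
\end{equation}
Martingale differences are centered and orthogonal, so
\begin{equation}
\label{eq:exact}
\lambda_k\E\bar z^2=
\underbrace{\lambda_k(w_k^\star)^2c_0^2}_{\bias_k}
+\underbrace{\lambda_k\sum_{t=1}^Tc_t^2\eta_t^2\,\E\xi_t^2}_{\variance_k},
\end{equation}
and the excess risk equals $\frac12\sum_k(\bias_k+\variance_k)$. By \eqref{eq:weights} and Lemma~\ref{lem:noise},
\begin{equation}
\label{eq:master}
\bias_k\le\lambda_k(w_k^\star)^2P_{0,s}^2,
\qquad
\variance_k\le4r_0\min\Big\{\lambda_k,\ \frac1{N\eta_T}\Big\}^2\sum_{t=1}^T\eta_t^2P_{t,s}^2 .
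\end{equation}
It remains to substitute $\eta_t=\eta/t^\gamma$.

\paragraph{Bias bound.}
For $k>k^\star$ we use $P_{0,s}\le1$. For $k\le k^\star$, condition \eqref{eq:cutoff} and $\eta\lambda_k\le1/2$ give
\[
P_{0,s}^2\le\exp\Big(-2\lambda_k\sum_{t=1}^s\eta_t\Big)
\le\exp\Big(-2\eta\lambda_k\frac{s^{1-\gamma}-1}{1-\gamma}\Big)\le\frac{e^2}{N}.
\]
Summing over $k$ gives the first two terms of the theorem.

\paragraph{Variance bound.}
Comparison with an integral, and with the harmonic sum, shows that
\begin{equation}
\label{eq:squares}
\sum_{t=1}^T\eta_t^2=\eta_T^2\sum_{t=1}^T\Big(\frac Tt\Big)^{2\gamma}
\le T\eta_T^2\min\Big\{\frac1{1-2\gamma},\ 1+\log T\Big\}\lesssim LN\eta_T^2 .
\end{equation}
Since $P_{t,s}\le1$, $r_0\lesssim\sigma^2$ and $\eta_T\le\eta N^{-\gamma}$, inequality \eqref{eq:master} becomes
\[
\variance_k\lesssim L\sigma^2\min\Big\{\eta^2\lambda_k^2N^{1-2\gamma},\ \frac1N\Big\}.
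\]
Take the first entry for $k>k^\star$ and the second for $k\le k^\star$. This already proves the theorem in its original form, where $L$ is absorbed into $\lesssim$.

\paragraph{Removing $L$ for $k\le k^\star$.}
If $t\le s/2$, then $P_{t,s}^2\le\exp(-s\eta_s\lambda_k)\le N^{-1/4}$ by \eqref{eq:cutoff}. If $t>s/2$, then $\eta_t\lesssim\eta_T$. The sum in \eqref{eq:master} is thus $\lesssim(LN^{-1/4}+1)N\eta_T^2\lesssim N\eta_T^2$, and so $\variance_k\lesssim\sigma^2/N$. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

Let $K=N^{1/b}$, so that $s\eta_s\eqsim N\eta_T\eqsim K^a$. For some constant $\kappa>0$,
\[
P_{0,s}^2\le\exp(-2s\eta_s\lambda_k)\le\exp\big(-\kappa(K/k)^a\big)\lesssim\min\{1,(k/K)^b\}.
\]
Hence \eqref{eq:master} and \eqref{eq:squares} give
\[
\bias_k\lesssim\max\{k,K\}^{-b},
\qquad
\variance_k\lesssim\frac{LK^{2a}}{N}\max\{k,K\}^{-2a}.
\]
For each $p>1$ we have $\sum_k\max\{k,K\}^{-p}\lesssim K^{1-p}$. The excess risk is therefore $\lesssim K^{1-b}+LK/N=(1+L)N^{-(1-1/b)}$. Finally, $L\le b/(2a-b)$ if $b<2a$, and $L=\log N$ if $b=2a$. \qed

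\subsection{Proof of Proposition~\ref{prop:sharp}}

Take $\bH=\lambda\mathbf I_2$. In both cases $\eta\lambda\to0$ as $N\to\infty$, so the step size condition $\eta\lambda\le1/4$ holds for large $N$. From $1-u\ge e^{-u/(1-u)}$ and $\sum_{i\le j}i^{-\gamma}\le j^{1-\gamma}/(1-\gamma)$ we obtain
\begin{equation}
\label{eq:lower}
P_{t,j}\ge\exp\Big(-\frac{\eta\lambda\,j^{1-\gamma}}{(1-\gamma)(1-\eta\lambda)}\Big).
\end{equation}

\paragraph{Case (i).}
Let $\eta\lambda=N^{\gamma-1}\log N$ and $\w^\star=(\sigma/\sqrt\lambda,\,0)$. Then $k_N=2$ and \eqref{eq:original} equals $3\sigma^2/N$. Choose $\tau\in(\rho,1)$ with $\theta:=2\tau^{1-\gamma}/(1-\gamma)<1$. By \eqref{eq:lower}, $P_{0,j}\ge N^{-\theta/2-o(1)}$ uniformly for $s\le j\le\tau N$. These indices form a fraction $\tau-\rho+o(1)$ of the averaging window, so $c_0\ge N^{-\theta/2-o(1)}$. By \eqref{eq:exact}, $\bias_1\ge\sigma^2N^{-\theta-o(1)}$.

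\paragraph{Case (ii).}
Let $\eta\lambda=N^{\gamma-1}$ and $\w^\star=0$, with $N\ge16$. Then $k_N=0$ and \eqref{eq:original} equals $4\sigma^2/N$. By \eqref{eq:lower}, $P_{t,j}\ge e^{-6}$ for $j\le2N$, so $c_t\ge e^{-6}$ for $t\le N$. Also $\E\xi_t^2\ge\lambda\sigma^2$ by \eqref{eq:step}. Hence \eqref{eq:exact} gives
\[
\variance_1\ge e^{-12}\sigma^2N^{2\gamma-2}\int_1^Nt^{-2\gamma}\,dt\ge\frac{e^{-12}}2\cdot\frac{L\sigma^2}{N}.
\]
At $\gamma=1/2$ the integral is $\log N$. For $\gamma<1/2$ the last step uses $1-e^{-v}\ge\frac12\min\{1,v\}$ with $v=(1-2\gamma)\log N$. \qed

\end{document}
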